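\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\arccosh}{arccosh}

\title{On Homoskedasticity and Independence in Nonparametric Instrumental Regression: Exact Rate Exponents at Gaussian Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
This paper studies nonparametric instrumental regression when the error is homoskedastic given the instruments, with unknown variance, or is independent of them. The structural function is $\alpha$-H\"older on $[0,1]^d$, with $\alpha>d/2$. We consider the design in which the error, the instruments and the normal scores of the regressors are jointly Gaussian, with independent first stages. There the mean restriction alone allows only logarithmic rates. We show that homoskedasticity changes the local minimax rate to $n^{-\alpha/(4\alpha+D)+o(1)}$, where each regressor adds $\arccosh(1/R^2)/\sqrt{1-R^4}$ to $D$ and $R^2$ is its first stage coefficient of determination. The rate is attained by confidence sets that are valid over the whole model. A tempered Gaussian process quasi-posterior attains it when the truth lies in the reproducing kernel space of the prior. For $d=1$ we also find the exact exponent under independence. It is strictly larger whenever the regressor is endogenous.
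\end{abstract}

\section{Introduction}

Consider a structural function $h_0:[0,1]^d\to\R$ that satisfies
\begin{equation}\label{npiv}
Y=h_0(X)+U,\qquad \E[U|W]=0 ,
\end{equation}
where $X$ is a vector of endogenous regressors and $W$ is a vector of instruments. This is the nonparametric instrumental variable (NPIV) model of Newey and Powell (2003). In a standard simulation design, $X=\Phi(Z)$ and $(U,Z,W)$ is Gaussian (e.g.\ Chetverikov and Wilhelm, 2017; Chen and Christensen, 2018). This design is severely ill-posed, and for such problems the minimax rate over a smoothness class is a power of $1/\log n$ (Chen and Reiss, 2011).

It is natural to ask whether a stronger restriction on $U$ improves the rate. Requiring that $\E[U^2|W]$ be constant, or that $U$ be independent of $W$, leads to a nonlinear conditional moment restriction. Rates for nonlinear restrictions were obtained by Chen and Pouzo (2012) for sieve estimators and by Kankanala (2023, 2025) for quasi-posteriors with Gaussian process priors. Independence was studied by Dunker et al.\ (2014) and Dunker (2021). These analyses pass through the derivative of the moment map at $h_0$. At the Gaussian design the derivative remains severely ill-posed when the restrictions are added, which suggests that the rate remains logarithmic.

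We show that the rate is polynomial, and we determine its exponent. Define
\begin{equation}\label{D}
D(x)=\frac{\arccosh(1/x)}{\sqrt{1-x^2}},\qquad 0<x<1 .
\end{equation}
Let the parameter space be an $\alpha$-H\"older ball with $\alpha>d/2$. Let $(U,Z,W)$ be nondegenerate Gaussian, with independent pairs $(Z_i,W_i)$ of correlation $r_i\in(0,1)$, and let $\kappa=\operatorname{Corr}(Z,U)$. The local minimax $L^2$ rates at this design are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{ll}
\hline
Restriction on $U$ given $W$ & Rate\\ \hline
Mean zero & no faster than $(\log n)^{-\alpha/2}$\\
Mean zero, constant unknown variance & $n^{-\alpha/(4\alpha+\sum_i D(r_i^2))+o(1)}$\\
Mean zero, independent of $W$ (for $d=1$) & $n^{-\alpha/(4\alpha+D(r^2+\kappa^2))+o(1)}$\\ \hline
\end{tabular}
\end{center}
The first line is classical and is included for comparison. The other two are the main results. The function $D$ acts as an effective dimension. It tends to $1$ as $x\uparrow1$ and grows only like $\log(2/x)$ as $x\downarrow0$. For $d=1$ and $\alpha=3/2$, the exponent under homoskedasticity is about $0.20$ when $r^2=0.5$ and $0.17$ when $r^2=0.1$. Under independence the error serves as a further instrument, so stronger endogeneity gives a faster rate.

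The upper bounds are attained by confidence sets whose coverage requires no assumption on the first stage. We also show that the quasi-posterior of Kankanala (2023), applied to the first two moments of the residual, contracts at a polynomial rate when $h_0$ lies in the reproducing kernel space of the prior. This extends to a class of additive first stages with Gaussian instruments and non-Gaussian errors. At the Gaussian design, a tempered version attains the exponent in the second line.

The mechanism is of second order. Add to $h_0$ a rapidly oscillating function of amplitude $\delta$. This has almost no effect on the conditional mean of the residual, but it raises the conditional variance by about $\delta^2$. The unknown variance can absorb the change only if it is the same for all values of $W$. However, smoothness on $[0,1]$ forces the oscillation to stop near $|Z|=A$, where $\delta\approx e^{-\alpha A^2/2}$. We prove that the least violation of homoskedasticity caused by stopping is $\delta^2e^{-DA^2/4}$, up to lower order factors. Setting this equal to $n^{-1/2}$ gives the rate. Smoothness up to the boundary of the cube is essential. If smoothness is measured on the scale of $Z$, no polynomial rate is possible even under independence (Theorem \ref{t-log}).

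Several of the ideas have precedents. Second order identification, and the rate $n^{-1/4}$ that goes with it, are familiar in parametric models (Sargan, 1983; Dovonon and Renault, 2013). Chen et al.\ (2014) note that higher derivatives may identify a nonparametric model, but study the case in which the first derivative does. That a nonlinear equation can be more stable than its linearization was observed by Engl, Kunisch and Neubauer (1989), and Putinar (2020) obtains H\"older stability from positivity in a moment problem. Our use of extreme instrument values is a form of identification at infinity (Chamberlain, 1986; Khan and Tamer, 2010). Here it determines one number, the error variance, which then controls $h_0$ on its whole domain. The exponential accuracy of Gauss quadrature after Gaussian smoothing was used by Wu and Verd\'u (2010). We are not aware of an earlier polynomial rate, at this design and over a class of finite smoothness, from either restriction on $U$.

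Section \ref{s-review} collects facts on Gaussian priors and Hermite polynomials. Section \ref{s-model} describes the models and designs, Section \ref{s-main} states the results and Section \ref{s-proofs} proves them.

\subsection{Notation}
We write $\phi$ for the standard normal density in any dimension. The standard normal distribution function $\Phi$ is applied to vectors coordinatewise. The true law is $\PP$, with expectation $\E$, and $\E_n$ is the sample mean. The norms $\|\cdot\|$ and $|\cdot|$ are the $L^2(\PP)$ and Euclidean norms. The H\"older and Sobolev spaces on $[0,1]^d$ are $C^s$ and $\mathbf H^s$. Positive constants $c,C$ may change between occurrences and never depend on $n$. Outer probability is used where needed. We set $\ell_n=\lceil(\log n)^{3/2}\rceil$.

\section{Review}\label{s-review}

The Mat\'ern process $G_\alpha$ on $[0,1]^d$ has reproducing kernel Hilbert space $\mathbf H^{\alpha+d/2}$ and sample paths in $C^s$ for every $s<\alpha$. It satisfies
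\begin{equation}\label{smallball}
-\log\Pr(\|G_\alpha\|_\infty\le x)\le C(1+x^{-d/\alpha}),\qquad x>0 .
\end{equation}
See van der Vaart and van Zanten (2011, Section 3.1 and Lemma 3).

Let $H_k$ be the Hermite polynomials, orthonormal for the standard normal law. On $\R^p$, $k$ is a multi-index of total degree $|k|$. Their generating function is
\[
e_\xi(w)=\exp(\xi'w-\xi'\xi/2)=\sum_k \frac{\xi^k}{\sqrt{k!}}H_k(w),\qquad \xi\in\C^p .
\]
For $f\in L^2(\phi)$, the isometry of Bargmann (1961) states that
\begin{equation}\label{fock}
\int f^2\phi=\pi^{-p}\int_{\C^p}\Big|\int f e_\xi\,\phi\Big|^2e^{-|\xi|^2}\,d\xi .
\end{equation}
In one dimension $H_k'=\sqrt k H_{k-1}$, and Cram\'er's inequality gives $|H_k(y)|\le 1.09\,e^{y^2/4}$ for real $y$. Mehler's formula states that, for complex $u,y$ and $|q|<1$,
\begin{equation}\label{mehler}
\sum_{k\ge0} q^kH_k(u)H_k(y)=(1-q^2)^{-1/2}\exp\Big(\frac{2quy-q^2(u^2+y^2)}{2(1-q^2)}\Big).
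\end{equation}

The $m$-point Gauss rule has the zeros $x_j$ of $H_m$ as nodes and has weights $\omega_j=1/\sum_{k<m}H_k(x_j)^2$. It integrates polynomials of degree less than $2m$ exactly against $\phi$. If $f^{(2m)}\ge0$, then $\sum_j\omega_jf(x_j)\le\int f\phi$. The nodes satisfy $|x_j|\le2\sqrt m$ and are at least $\pi/\sqrt{m+1}$ apart (Szeg\H{o}, 1975).

\begin{definition}[Gaussian transform]
For a bounded function $f$ on $\R^d$, let
\[
\B f(\zeta)=\int f(z)\phi(z-\zeta)\,dz,\qquad \zeta\in\C^d .
\]
The transform of a finite measure is defined in the same way. For $R\in(0,1)^d$, we write $E_R(\zeta)=\exp\{\sum_i|\zeta_i|^2/(2R_i^2)\}$ and $D_R=\sum_iD(R_i^2)$.
\end{definition}
The function $\B f$ is entire, and
\begin{equation}\label{growth}
|\B f(x+\ii y)|\le e^{|y|^2/2}\,\B|f|(x),\qquad x,y\in\R^d .
\end{equation}
If $\cosh\eta=1/x$ with $\eta>0$, then $D(x)=\eta\coth\eta$. Hence $D$ is continuous, strictly decreasing and greater than $1$.

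\section{Framework and Assumptions}\label{s-model}

\subsection{Model}
The data $\mathcal D_n$ consist of $n$ independent copies of $(Y,X,W)\in\R\times[0,1]^d\times\R^{d_w}$. Throughout we fix $\alpha>d/2$ and $M<\infty$, and let $\Theta=\{h:\|h\|_{C^\alpha}\le M\}$. The residual at $h$ is $U_h=Y-h(X)$. Each model below consists of all pairs $(P,h)$ such that $h\in\Theta$, $\E_P[U_h^4|W]\le M$ and the stated restriction holds:
\begin{align*}
\M_1:&\quad \E_P[U_h|W]=0;\\
\M_2:&\quad \E_P[U_h|W]=0\ \text{ and }\ \E_P[U_h^2|W]\text{ is constant};\\
\M_\infty:&\quad \E_P[U_h]=0\ \text{ and }\ U_h\text{ is independent of }W\text{ under }P .
\end{align*}
Thus $\M_\infty\subset\M_2\subset\M_1$. None of the models restricts the law of $X$ given $(U_h,W)$.

\subsection{Assumptions}
The following assumptions describe the law $\PP$ at which rates are computed. They are not part of the models. We write $U=U_{h_0}$.

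\begin{assumption}[Additive first stage]\label{a1}
$(i)$ $X=\Phi(Z)$ and $Z=\Gamma W+V$, where $W\sim N(0,I_{d_w})$ and $\Gamma$ has rank $d$. $(ii)$ $(U,V)$ is independent of $W$, $\E U=0$ and $0<\E U^4<M$. $(iii)$ For some $c>0$, we have $\E e^{c|V|^2}<\infty$ and $|\E e^{\ii t'V}|\ge ce^{-|t|^2/c}$ for all $t\in\R^d$.
\end{assumption}
Assumption \ref{a1} leaves the dependence between $U$ and $V$ unrestricted. Exact exponents are obtained in the following special case.

\begin{assumption}[Gaussian design]\label{a2}
Assumption \ref{a1} holds with $d_w=d$ and $\Gamma=\operatorname{diag}(r_1,\dots,r_d)$, where $r_i\in(0,1)$. The vector $(U,Z,W)$ is Gaussian with nonsingular covariance, and $Z\sim N(0,I_d)$.
\end{assumption}
Under Assumption \ref{a2}, $X$ is uniform on the cube. We let $\kappa=\operatorname{Corr}(Z,U)\in\R^d$ and define
\[
\beta_2=\frac{\alpha}{4\alpha+\sum_{i=1}^dD(r_i^2)},\qquad\text{and, if } d=1,\qquad \beta_\infty=\frac{\alpha}{4\alpha+D(r^2+\kappa^2)} .
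\]
Here $r^2+\kappa^2<1$ is the population $R^2$ in the regression of $Z$ on $(W,U)$.

\section{Main Results}\label{s-main}

\subsection{Setup}
The first stage basis consists of all monomials in $W$ up to some degree, which is at least $\ell_n$. Let $K$ be their number, and let $\widehat\Pi$ denote the sample least squares projection on their span. After the unknown variance is profiled out, the minimum distance criterion for $\M_2$ is
\[
Q_n(h)=\E_n\big[(\widehat\Pi U_h)^2\big]+\E_n\big[\{\widehat\Pi(U_h^2-\E_nU_h^2)\}^2\big].
\]
For $\vartheta_n\ge1$, define the prior and the quasi-posterior by
\begin{equation}\label{post}
\mu\sim\frac{G_\alpha}{\sqrt{\vartheta_nK\log n}},\qquad d\mu(h|\mathcal D_n)\propto\exp\Big(-\frac{\vartheta_nn}{2}Q_n(h)\Big)\,d\mu(h).
\end{equation}
Quasi-posteriors of this kind go back to Chernozhukov and Hong (2003) and Liao and Jiang (2011). We consider two tunings, each with an associated number $b$.
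\begin{itemize}
\item[(A)] $\vartheta_n=1$ and $K\asymp n^{d/(2\alpha+2d)}$. Set $b=(2\alpha+d)/(4\alpha+4d)$.
\item[(B)] $\vartheta_n=\sqrt n$ and the first stage has degree $\ell_n$. Set $b=1/2$.
\end{itemize}
Tuning (A) uses the prior scaling and the smallest first stage dimension in the consistency theorem of Kankanala (2023). Tuning (B) multiplies both the criterion and the prior precision by $\sqrt n$. Neither depends on the strength of the instruments.

\subsection{Contraction Rates}

\begin{theorem}[Contraction Rates]\label{t-post}
Suppose $h_0\in\mathbf H^{\alpha+d/2}$, and use either tuning.
\begin{enumerate}
\item[$(i)$] Under Assumption \ref{a1}, there exists $\beta>0$ such that
\begin{equation}\label{contract}
\mu\big(\|h-h_0\|>n^{-\beta}\,\big|\,\mathcal D_n\big)=o_\PP(1).
\end{equation}
\item[$(ii)$] Under Assumption \ref{a2}, \eqref{contract} holds for every $\beta<2b\beta_2$. In particular, with tuning (B) it holds for every $\beta<\beta_2$.
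\end{enumerate}
\end{theorem}

\begin{remark}[On Linearization]
Let Assumption \ref{a2} hold with $d=1$ and $\E U^2=1$. In a direction $g(Z)$, the two conditional moments have derivatives $-\E[g(Z)|W]$ and $-2\E[Ug(Z)|W]$. Gaussian integration by parts gives $\E[Ug(Z)|W=w]=(\kappa/r)\,\partial_w\E[g(Z)|W=w]$. To first order, the variance restriction therefore repeats the mean restriction. The polynomial rate comes from the quadratic remainder $\E[g(Z)^2|W]$, which a local curvature condition would require to be dominated by the linear term.
\end{remark}

\subsection{Inference}
We now take the first stage to have degree $\ell_n$. For the model $\M_2$, define
\[
\mathcal C_{n}=\{h\in\Theta:\ Q_n(h)\le K\log (n)/n\}.
\]
For the model $\M_\infty$ with $d=d_w=1$, let $P_h$ and $P_W$ be the $n\times n$ projections on the centered powers $1,\dots,\ell_n$ of $U_h$ and of $W$. Define
\[
T_n(h)=\operatorname{tr}(P_hP_W)+(\E_nU_h)^2,\qquad \mathcal C_n^{\infty}=\{h\in\Theta:\ T_n(h)\le \ell_n^2\log (n)/n\}.
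\]
The trace is the sum of squared sample canonical correlations between the two sets of powers.

\begin{definition}[Undetectable alternatives]
A model $\M$ has \emph{undetectable alternatives at distance $\delta_n$} if, for all large $n$, there are pairs $(P_n,h_n)\in\M$ with $\|h_n-h_0\|\ge\delta_n$ and $\|P_n^{\otimes n}-\PP^{\otimes n}\|_{TV}\to0$.
\end{definition}

\begin{theorem}[Homoskedasticity]\label{t-hom}
Suppose Assumption \ref{a2} holds and $\|h_0\|_{C^\alpha}<M$.
\begin{enumerate}
\item[$(i)$] $\inf_{(P,h)\in\M_2}P^{\otimes n}(h\in\mathcal C_n)\to1$.
\item[$(ii)$] For every $\beta<\beta_2$, we have $\sup_{h\in\mathcal C_n}\|h-h_0\|\le n^{-\beta}$ with $\PP$ probability tending to $1$.
\item[$(iii)$] For every $\beta>\beta_2$, the model $\M_2$ has undetectable alternatives at distance $n^{-\beta}$. They can be chosen to leave the law of $(X,W)$ unchanged. If $d=1$, they also satisfy $\|h_n-h_0\|_{\mathbf H^{\alpha+1/2}}\to0$.
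\end{enumerate}
\end{theorem}

\begin{theorem}[Independence]\label{t-ind}
Suppose Assumption \ref{a2} holds with $d=1$, and $\|h_0\|_{C^\alpha}<M$.
\begin{enumerate}
\item[$(i)$] $\inf_{(P,h)\in\M_\infty}P^{\otimes n}(h\in\mathcal C^\infty_n)\to1$.
\item[$(ii)$] For every $\beta<\beta_\infty$, we have $\sup_{h\in\mathcal C^\infty_n}\|h-h_0\|\le n^{-\beta}$ with $\PP$ probability tending to $1$.
\item[$(iii)$] For every $\beta>\beta_\infty$, the model $\M_\infty$ has undetectable alternatives at distance $n^{-\beta}$.
\end{enumerate}
\end{theorem}

These theorems identify $\beta_2$ and $\beta_\infty$ as local minimax exponents, in the following sense. Below the exponent, parts $(i)$ and $(ii)$ show that any estimator selected from the confidence set has error $O_P(n^{-\beta})$ along every sequence in the model that is contiguous to $\PP^{\otimes n}$. Above the exponent, part $(iii)$ shows that no estimator has this property. Part $(iii)$ also shows that any confidence set satisfying $(i)$ has diameter at least $n^{-\beta}$ with $\PP$ probability tending to $1$. For $d=1$, the last statement of Theorem \ref{t-hom} shows that tuning (B) attains the optimal exponent for the Sobolev class assumed in Theorem \ref{t-post}.

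The next result shows that neither the additional restriction nor smoothness up to the boundary can be dropped. Its first part is a version of the known lower bounds for NPIV.

\begin{theorem}[Logarithmic Lower Bounds]\label{t-log}
Suppose Assumption \ref{a2} holds and $\|h_0\|_{C^\alpha}<M$. For some $c>0$, there are undetectable alternatives at distance $c(\log n)^{-\alpha/2}$ in each of the following models: $(i)$ $\M_1$; $(ii)$ $\M_\infty$ with $d=1$, if $\Theta$ is replaced by $\{h:\|(h-h_0)\circ\Phi\|_{C^\alpha(\R)}\le1\}$.
\end{theorem}

\begin{remark}[On the Scope of the Results]
Coverage is uniform over the models, but the rates are computed at the stated designs. The factors $n^{o(1)}$ are not quantified and may be large at moderate sample sizes. A researcher who is willing to impose the additive first stage can use a control function instead (Newey, Powell and Vella, 1999). The sets $\mathcal C_n$ and $\mathcal C_n^\infty$ remain valid when that structure fails. We make no claim about the coverage of credible sets from \eqref{post}.
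\end{remark}

\section{Proofs}\label{s-proofs}

Dividing $Y$ and $h$ by a constant changes $Q_n$ and $T_n$ by bounded factors, so we assume $\E U^2=1$. To each $h$ we associate the function
\[
g(z)=(h-h_0)(\Phi(z)),\qquad\text{so that}\qquad U_h=U-g(Z),\quad\|h-h_0\|^2=\E g(Z)^2 .
\]
Under Assumption \ref{a2}, weighting by $e_\lambda(U)e_\xi(W)$ with real $(\lambda,\xi)$ shifts the mean of $Z$ to $\lambda\kappa+\Gamma\xi$. By analytic continuation, for all complex $(\lambda,\xi)$,
\begin{equation}\label{gen}
\E[e_\lambda(U_h)e_\xi(W)]=\B[e^{-\lambda g}](\lambda\kappa+\Gamma\xi).
\end{equation}
Differentiating at $\lambda=0$ gives
\begin{equation}\label{gen2}
\E[U_he_\xi(W)]=-\B g(\Gamma\xi),\qquad \E[U_h^2e_\xi(W)]=1+\big(\B[g^2]-2\kappa'\nabla\B g\big)(\Gamma\xi).
\end{equation}
We write $c_{jk}(h)=\E[H_j(U_h)H_k(W)]$ and
\[
\Delta_J(h)=|\E U_h|\vee\max\{|c_{jk}(h)|:1\le j\le J,\ 1\le|k|\le\ell_n\}.
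\]
Lemmas \ref{l-prop}--\ref{l-samp} give the upper bounds, and Lemmas \ref{l-quad}--\ref{l-tilt} give the lower bounds. The constant $D$ arises separately in Lemmas \ref{l-prop} and \ref{l-quad}.

\begin{lemma}\label{l-prop}
Let $R\in(0,1)^d$ and $\gamma\in(0,1)$. There are constants $C_0=C_0(R)$ and $c=c(R,\gamma)>0$ with the following property. Let $A>0$, and let $F$ be entire on $\C^d$ with
\[
|F(\zeta)|\le e^{|\operatorname{Im}\zeta|^2/2}\ \text{ for all }\zeta,\qquad |F(\zeta)|\le e^{-D_RA^2/4}E_R(\zeta)\ \text{ for }|\zeta|\le C_0A .
\]
Then $|F(x)|\le e^{-cA^2}$ for every $x\in\R^d$ with $\max_i|x_i|\le(1-\gamma)A$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{l-prop}]
Let $\cosh\eta_i=R_i^{-2}$. Choose $t_*\in(1/2,1)$ such that $(1-\gamma)\sinh\eta_i\le(1-\gamma/2)\sinh(t_*\eta_i)$ for all $i$. Put $a_i=x_i/\sinh(t_*\eta_i)$, so that $|a_i|\sinh\eta_i\le(1-\gamma/2)A$. For $\omega=t+\ii y$ in the strip $1/2\le t\le1$, define
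\begin{align*}
\zeta_i(\omega)&=a_i\sinh(\eta_i\omega),\\
\Lambda(\omega)&=\sum_{i=1}^d\frac{a_i^2\cosh\eta_i}{4}\Big[2\eta_i(\omega-1)\sinh\eta_i+\cosh\eta_i-\cosh\big(\eta_i(2\omega-1)\big)\Big].
\end{align*}
Then $\zeta(t_*)=x$, and $|\zeta_i(\omega)|\le A\coth\eta_i$ on the strip. This bound determines $C_0$. We have
\[
\operatorname{Im}\zeta_i=a_i\cosh(\eta_it)\sin(\eta_iy),\qquad|\zeta_i|^2=\tfrac12a_i^2\{\cosh(2\eta_it)-\cos(2\eta_iy)\}.
\]
Substitution shows that
\begin{align*}
\operatorname{Re}\Lambda&=|\operatorname{Im}\zeta|^2/2&&\text{if }t=1,\\
\operatorname{Re}\Lambda&=\log E_R(\zeta)-\tfrac14\textstyle\sum_iD(R_i^2)\,a_i^2\sinh^2\eta_i&&\text{if }t=1/2 .
\end{align*}
The function $F(\zeta(\omega))e^{-\Lambda(\omega)}$ is analytic and bounded on the strip. Its modulus is at most $1$ on the line $t=1$. Since $1-(1-\gamma/2)^2\ge\gamma/2$, its modulus is at most $e^{-\gamma D_RA^2/8}$ on the line $t=1/2$. Hadamard's three lines theorem gives
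\[
\log|F(x)|\le\Lambda(t_*)-(1-t_*)\gamma D_RA^2/4 .
\]
Finally, $\Lambda(t_*)\le0$, because $\cosh$ lies above its tangent at $\eta_i$.
\end{proof}

\begin{lemma}\label{l-stab}
Let $R\in(0,1)^d$, $s>0$, $M'<\infty$ and $0<\theta<2s/(4s+D_R)$. For all sufficiently small $\epsilon$, the following holds. If $\|h-h_0\|_{C^s}\le M'$ and
\begin{equation}\label{hyp}
|\B g(\zeta)|+|\B[g^2](\zeta)-\B[g^2](0)|\le\epsilon E_R(\zeta)\qquad\text{for }|\zeta|\le2C_0\sqrt{\log(1/\epsilon)},
\end{equation}
then $S:=\sup_{x\in\R^d}\B[g^2](x)\le\epsilon^{2\theta}$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{l-stab}]
The supremum is finite because $g$ is bounded. Suppose that $S>\epsilon^{2\theta}$. All $o(\cdot)$ terms below refer to $\epsilon\to0$ and are uniform in $h$. Define $A$ by $e^{-D_RA^2/4}=\epsilon^{1-2\theta}$, so that $A\le2\sqrt{\log(1/\epsilon)}$. The condition on $\theta$ says that $2s(1-2\theta)/D_R>\theta$. We can therefore fix $\gamma\in(0,1/2)$ so small that, with $A_0=(1-2\gamma)A$ and $A_1=(1-\gamma)A$,
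\begin{equation}\label{t0}
t_0:=\Phi(-A_0)\quad\text{satisfies}\quad t_0^{2s}\le e^{-sA_0^2}=o(\epsilon^{2\theta})=o(S).
\end{equation}

\textbf{$(i)$} By \eqref{growth} and \eqref{hyp}, Lemma \ref{l-prop} applies to $\B g/\sqrt S$ and to $(\B[g^2]-\B[g^2](0))/(2S)$. Hence
\begin{equation}\label{cube}
\B g(x)=o(\sqrt S),\qquad\B[g^2](x)=\B[g^2](0)+o(S)\qquad\text{uniformly on }[-A_1,A_1]^d .
\end{equation}

\textbf{$(ii)$} Let $f$ be a function of one variable such that $f\circ\Phi^{-1}$ has $C^s$ norm at most $M'$. Write $B=\B[f^2](A_0)$. We claim that, for all $x\ge A_1$,
\begin{equation}\label{flat}
\int\{f(z)-f(\infty)\}^2\phi(z-x)\,dz\le e^{-cA}B+Ct_0^{2s}.
\end{equation}
For $z\ge A_0$, put $\tau=\Phi(-z)/t_0\in(0,1]$. Taylor expansion at the endpoint gives $f(z)=p(\tau)+O(t_0^s)$, where $p$ is a polynomial of degree less than $s$ and $p(0)=f(\infty)$. The bounds on Mills' ratio give $\tau\le e^{-A_0(z-A_0)}$ and $|d\tau/dz|\le2A_0$. In particular, the values $\tau\in[1/2,1]$ come from points $z\in[A_0,A_0+1]$. It follows that
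\[
\int_{1/2}^1p(\tau)^2d\tau\le C(AB+t_0^{2s}).
\]
All norms on polynomials of bounded degree are equivalent, so the squared coefficients of $p$ obey a bound of the same form. For $z\ge A_0+1$ we have $\tau\le e^{-A_0}$, and therefore $\{f(z)-f(\infty)\}^2\le CAe^{-2A_0}B+Ct_0^{2s}$. For $z<A_0+1$ we have $\phi(z-x)\le e^{-cA^2}\phi(z-A_0)$. This region contributes at most $2e^{-cA^2}\{B+p(0)^2\}$ to the integral. This proves \eqref{flat}.

\textbf{$(iii)$} Let $g_i$ be the limit of $g$ as $z_i\to+\infty$. It does not depend on $z_i$. Apply \eqref{flat} in the coordinate $z_i$, and integrate over the other coordinates against their Gaussian weights. By \eqref{t0} and the definition of $S$,
\begin{equation}\label{face}
\B[(g-g_i)^2](x)=o(S)\qquad\text{uniformly over }x\in\R^d\text{ with }x_i\ge A_1 .
\end{equation}
Since $\B[g_i^2]$ does not depend on $x_i$, the triangle inequality shows that $\B[g^2](x)^{1/2}$ changes by $o(\sqrt S)$ when a coordinate $x_i\ge A_1$ is replaced by $A_1$. The same argument applies to coordinates $x_i\le-A_1$. Thus $S$ is within $o(S)$ of the supremum of $\B[g^2]$ over the cube. By \eqref{cube},
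\[
S=\B[g^2](x^*)+o(S),\qquad x^*=(A_1,\dots,A_1).
\]
The Efron--Stein inequality for the product law $N(x^*,I_d)$ gives
\[
\B[g^2](x^*)\le\B g(x^*)^2+\sum_{i=1}^d\B[(g-g_i)^2](x^*).
\]
The right side is $o(S)$ by \eqref{cube} and \eqref{face}. Hence $S=o(S)$, which is a contradiction.
\end{proof}

\begin{lemma}\label{l-mom}
Let $s>0$, $M'<\infty$ and $a\in(0,1/2]$. The following hold for all large $n$ and all $h$ with $\|h-h_0\|_{C^s}\le M'$.
\begin{enumerate}
\item[$(i)$] Under Assumption \ref{a1}, there is a fixed $\beta>0$ such that $\Delta_2(h)\le n^{-a}$ implies $\|h-h_0\|\le n^{-\beta}$.
\item[$(ii)$] Under Assumption \ref{a2}, this holds for any fixed $\beta<2as/(4s+\sum_iD(r_i^2))$.
\item[$(iii)$] Under Assumption \ref{a2} with $d=1$, $\Delta_{\ell_n}(h)\le n^{-a}$ implies $\|h-h_0\|\le n^{-\beta}$ for any fixed $\beta<2as/(4s+D(r^2+\kappa^2))$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{l-mom}]
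In this proof, $\lambda$, $\xi$ and $\zeta$ have modulus at most $C\sqrt{\log n}$, for an arbitrary fixed $C$. Moving such a point by a bounded amount changes the exponential of a quadratic form by a factor $n^{o(1)}$. Cauchy's estimate on a unit disc therefore costs only such a factor.

Expand $e_\xi$ in Hermite polynomials. Since $\ell_n/\log n\to\infty$, the tail $\sum_{l>\ell_n}|\xi|^{2l}/l!$ is smaller than any power of $1/n$. By Cauchy--Schwarz, $\Delta_2(h)\le n^{-a}$ implies
\begin{equation}\label{mgf}
|\E[U_he_\xi(W)]|+|\E[U_h^2\{e_\xi(W)-1\}]|\le n^{-a+o(1)}e^{|\xi|^2/2}.
\end{equation}

\textbf{$(i)$} For real $x$, let $G_1(x)=\E g(Z+x)$, $G_2(x)=\E g(Z+x)^2$ and $G_U(x)=\E[Ug(Z+x)]$. Weighting by $e_\xi(W)$ shifts $Z$ by $\Gamma\xi$ and leaves $(U,V)$ unchanged. As $\Gamma$ is onto, \eqref{mgf} gives, for $A\le\sqrt{\log n}$ and $x\in[-A,A]^d$,
\[
|G_1(x)|+|(G_2-2G_U)(x)-(G_2-2G_U)(0)|\le n^{-a+o(1)}e^{CA^2}.
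\]
Outside an event of probability $Ce^{-cA^2}$, all coordinates satisfy $|Z_i|\le A/2$. In that case $\Phi(Z_i+x_i)$ is within $e^{-A^2/8}$ of the corresponding endpoint whenever $|x_i|\ge A$. By H\"older continuity, truncating the coordinates of $x$ to $[-A,A]$ changes $G_1(x)$ by at most $Ce^{-cA^2}$. For the same reason $G_2(x^*)-G_1(x^*)^2\le Ce^{-cA^2}$ at $x^*=(A,\dots,A)$. Taking $A^2$ to be a small multiple of $\log n$, we obtain
\[
\|G_1\|_\infty\le n^{-c},\qquad \|h-h_0\|^2=G_2(0)\le n^{-c}+4\|G_U\|_\infty .
\]
It remains to bound $G_U$. Let $f$ be the density of $Z$, and let $f_U(z)=\E[U|Z=z]f(z)$. Their Fourier transforms are
\[
\hat f(t)=e^{-|\Gamma't|^2/2}\,\E e^{\ii t'V},\qquad\hat f_U(t)=e^{-|\Gamma't|^2/2}\,\E[Ue^{\ii t'V}].
\]
Both have derivatives of order at most $d$ that are $O(e^{-c|t|^2})$, and $|\hat f(t)|\ge ce^{-C|t|^2}$. Let $\chi$ be smooth, compactly supported and equal to $1$ on the unit ball. For $L\ge1$, define $\psi$ by $\hat\psi(t)=\chi(t/L)\hat f_U(t)/\hat f(t)$. The $L^1$ norm of a function is bounded by a multiple of the $\mathbf H^d(\R^d)$ norm of its Fourier transform. Hence $\|\psi\|_{L^1}\le Ce^{CL^2}$ and $\|f_U-\psi*f\|_{L^1}\le Ce^{-cL^2}$. This gives
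\[
\|G_U\|_\infty\le Ce^{CL^2}\|G_1\|_\infty+Ce^{-cL^2}.
\]
Taking $L^2$ to be a small multiple of $\log n$ proves $(i)$.

\textbf{$(ii)$} Let $R=(r_1,\dots,r_d)$. By \eqref{gen2} and \eqref{mgf}, $|\B g|\le n^{-a+o(1)}E_R$. Cauchy's estimate gives the same bound for $\nabla\B g$. The second identity in \eqref{gen2} then gives it for $\B[g^2]-\B[g^2](0)$. Lemma \ref{l-stab} applies with $\epsilon=n^{-a+o(1)}$, and $\|h-h_0\|^2=\B[g^2](0)$.

\textbf{$(iii)$} By $(ii)$ and interpolation between $L^2$ and $C^s$, we already have $\|g\|_\infty\le n^{-c}$. Let $R^2=r^2+\kappa^2$ and $F_\lambda=\B[e^{-\lambda g}]$. By \eqref{gen},
\begin{equation}\label{gen3}
F_\lambda(\kappa\lambda+r\xi)-F_\lambda(\kappa\lambda)=\sum_{j,k\ge1}c_{jk}(h)\frac{\lambda^j\xi^k}{\sqrt{j!\,k!}} .
\end{equation}
Taylor's formula and $H_j'=\sqrt jH_{j-1}$ give, for every $B>0$,
\begin{equation}\label{env}
\Big\|\sup_{|t|\le B}|H_j(U+t)|\Big\|\le\sum_{l\ge0}\frac{(B\sqrt j)^l}{l!}=e^{B\sqrt j}.
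\end{equation}
Thus $|c_{jk}(h)|\le e^{\sqrt j}$, and the terms of \eqref{gen3} with $j>\ell_n$ or $k>\ell_n$ sum to less than any power of $1/n$. The left side of \eqref{gen3} is therefore at most $n^{-a+o(1)}e^{(|\lambda|^2+|\xi|^2)/2}$ in modulus. Cauchy's estimate in $\xi$ yields
\[
|F_\lambda'(\zeta)|\le n^{-a+o(1)}\exp\Big(\frac{|\lambda|^2}{2}+\frac{|\zeta-\kappa\lambda|^2}{2r^2}\Big).
\]
Fix $\zeta$ and set $\lambda_*=\kappa\zeta/R^2$. At $\lambda_*$ the exponential equals $E_R(\zeta)$. Cauchy's estimate in $\lambda$ gives, for each fixed integer $l$,
\[
\big|\B[g^le^{-\lambda_*g}]'(\zeta)\big|\le n^{-a+o(1)}E_R(\zeta).
\]
For $k=1,2$ and any fixed $I$, expansion of $e^{\lambda_*g}$ gives
\[
g^k=\sum_{l<I}\frac{\lambda_*^l}{l!}\,g^{k+l}e^{-\lambda_*g}+O\big((|\lambda_*|\,\|g\|_\infty)^I\big).
\]
Choose $I$ so that the remainder is $O(1/n)$. By \eqref{growth} and Cauchy's estimate, the derivative of its transform is at most $n^{-1+o(1)}E_R(\zeta)$. Hence $|\B[g^k]'(\zeta)|\le n^{-a+o(1)}E_R(\zeta)$ for $k=1,2$. Integrate along the segment from $0$ to $\zeta$, and use $|\B g(0)|=|\E U_h|\le n^{-a}$. This verifies \eqref{hyp} with $\epsilon=n^{-a+o(1)}$, and Lemma \ref{l-stab} proves $(iii)$.
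\end{proof}

\begin{lemma}\label{l-samp}
Let $s>d/2$, $M'<\infty$ and $\gamma>0$. Under Assumption \ref{a1}, with probability tending to $1$,
\[
\Delta_2(h)\le n^{\gamma}\{Q_n(h)^{1/2}+n^{-1/2}\}\qquad\text{for all $h$ with }\|h-h_0\|_{C^s}\le M'.
\]
Under Assumption \ref{a2} with $d=1$, the same holds with $(\Delta_{\ell_n},T_n)$ in place of $(\Delta_2,Q_n)$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{l-samp}]
Let $J=2$ in the first case and $J=\ell_n$ in the second. Define
\[
F_j=\sup_{|t|\le M'}\{|H_j(U+t)|+|H_j'(U+t)|\}.
\]
Then $\max_{j\le J}\|F_j\|\le n^{o(1)}$. This follows from $\E U^4<\infty$ in the first case and from \eqref{env} in the second. The function $F_j|H_k(W)|$ is an envelope for the class $\{H_j(U_h)H_k(W)\}$. It is also a Lipschitz constant for this class with respect to $\|h\|_\infty$. By independence, its norm is $\|F_j\|$. A ball in $C^s$ has sup-norm entropy $O(\epsilon^{-d/s})$, and $d/s<2$. The bracketing maximal inequality (van der Vaart and Wellner, 1996, Theorems 2.7.1, 2.7.11 and 2.14.2) therefore gives
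\[
\E\sup_h\big|(\E_n-\E)[H_j(U_h)H_k(W)]\big|\le Cn^{-1/2}\|F_j\| .
\]
There are $n^{o(1)}$ pairs with $0\le j\le J$ and $0\le|k|\le\ell_n$. By Markov's inequality, with probability tending to $1$ all these suprema are at most $n^{-1/2+o(1)}$, and all of $\E_nF_j^2$ and $\E_nH_k(W)^2$ are at most $n^{o(1)}$. On this event, for $|k|\ge1$, the sample covariance of $H_j(U_h)$ and $H_k(W)$ is within $n^{-1/2+o(1)}$ of $c_{jk}(h)$.

The centered vector $H_k(W)-\E_nH_k(W)$ lies in the range of $\widehat\Pi$. So for $j\le2$, the squared sample covariance is at most $Q_n(h)\,\E_nH_k(W)^2$. In the second case it is at most $\operatorname{tr}(P_hP_W)\,\E_nF_j^2\,\E_nH_k(W)^2$. Finally, $(\E_nU_h)^2$ is bounded by either criterion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t-post}]
We first record a bound for any law $P$ and function $h$ with $\E_P[U_h|W]=0$, $\E_P[U_h^2|W]=\sigma^2$ and $\E_P[U_h^4|W]\le M$. Constants lie in the range of $\widehat\Pi$, so replacing $\E_nU_h^2$ by $\sigma^2$ can only increase $Q_n(h)$. Given the instruments, both residual vectors then have independent centered entries with bounded variances, and $\widehat\Pi$ has rank at most $K$. Hence
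\begin{equation}\label{null}
\E_PQ_n(h)\le(\sqrt M+M)K/n .
\end{equation}
Let $\epsilon_n^2=K\log(n)/n$ and $L_n=\vartheta_nn\epsilon_n^2$. For both tunings, $\epsilon_n=n^{-b+o(1)}$ and $L_n\ge\epsilon_n^{-2d/(2\alpha+d)}$ for large $n$. For tuning (B), the second statement uses $\alpha>d/2$.

\textbf{$(i)$} We bound the normalizing constant. The quantity $Q_n(h)^{1/2}$ is a seminorm of the vector $(U_h,U_h^2)$, and is dominated by its empirical norm. By \eqref{null} and the law of large numbers, with probability tending to $1$ we have $Q_n(h)\le C\epsilon_n^2$ whenever $\|h-h_0\|_\infty\le\epsilon_n$. The Cameron--Martin formula and \eqref{smallball} give
\[
\mu(\|h-h_0\|_\infty\le\epsilon_n)\ge e^{-CL_n}\Pr\big(\|G_\alpha\|_\infty\le\sqrt{L_n}\,\epsilon_n\big)\ge e^{-C'L_n}.
\]
So the normalizing constant is at least $e^{-C_1L_n}$ for some $C_1$.

\textbf{$(ii)$} Fix $s\in(d/2,\alpha)$, and note that $h_0\in C^s$ by Sobolev embedding. By Fernique's theorem, $\mu(\|h-h_0\|_{C^s}>M')\le e^{-(C_1+1)L_n}$ for large $M'$. The quasi-likelihood is at most $1$ everywhere, and at most $e^{-(C_1+1)L_n}$ where $Q_n>2(C_1+1)\epsilon_n^2$. Hence, with probability tending to $1$, the set
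\[
\{h:\ \|h-h_0\|_{C^s}\le M',\ Q_n(h)\le2(C_1+1)\epsilon_n^2\}
\]
has quasi-posterior mass at least $1-2e^{-L_n}$. By Lemma \ref{l-samp}, $\Delta_2(h)\le n^{-a}$ on this set, for any fixed $a<b$. Both claims follow from Lemma \ref{l-mom}. For the second, take $a$ close to $b$ and $s$ close to $\alpha$.
\end{proof}

\begin{lemma}\label{l-quad}
Let $R\in(0,1)$. For all large $A$, there is a measure $\nu=\sum_{j=1}^mv_j\delta_{z_j}$ on $[-A,A]$, with $m\le CA^2$, such that
\begin{equation}\label{quad}
|\B\nu(\zeta)-1|\le CA\,e^{-D(R^2)A^2/4}E_R(\zeta)\qquad\text{for all }\zeta\in\C .
\end{equation}
Moreover, $\B\nu\le1$ on $\R$, $v_j\ge cA^{-2}$ and $\sum_jv_j\le CA$. The points $z_j$ are at least $c/A$ apart and include $0$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{l-quad}]
Let $\cosh\eta=R^{-2}$, $p=e^{-\eta}$ and $a=\sqrt{\tanh\eta}<1$. Let $m$ be the largest odd integer with $2a\sqrt m\le A$. Then $m\eta=D(R^2)A^2/4+O(1)$. With the nodes and weights of the Gauss rule, set
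\[
z_j=ax_j,\qquad v_j=a\,\omega_j/\phi(x_j).
\]
The claims about the points follow from Section \ref{s-review}, and Cram\'er's inequality gives $v_j\ge c/m$.

For real $x$, $\B\nu(x)$ is the Gauss rule applied to $f(t)=a\phi(at-x)/\phi(t)$. This function is a positive multiple of $\exp\{(1-a^2)t^2/2+axt\}$. It is therefore a positive mixture of exponentials, so $f^{(2m)}\ge0$. Hence $\B\nu(x)\le\int f\phi=1$. In particular $\nu$ gives bounded mass to each unit interval, and $\sum_jv_j\le CA$.

Let $\varphi_k(z)=H_k(\sqrt2z/a)e^{-z^2/(2a^2)}$. By exactness of the rule, $\int\varphi_k\,d\nu=\int\varphi_k\,dz$ for $k<2m$. For every $k$, Cram\'er's inequality gives $|\int\varphi_k\,d\nu|\le CA$. Also $\int(1+z^2)\varphi_k^2\,dz\le C(k+1)$, so $\int|\varphi_k|\,dz\le C\sqrt{k+1}$.

Apply \eqref{mehler} with $q=\ii p$, $y=\sqrt2z/a$ and $u=-\ii\sqrt{\sinh2\eta}\,\zeta$. This gives
\[
\phi(z-\zeta)=\sum_{k\ge0}b_k(\zeta)\varphi_k(z),\qquad b_k(\zeta)=\Big(\frac{1+p^2}{2\pi}\Big)^{1/2}e^{-p\cosh(\eta)\zeta^2/2}\,(\ii p)^kH_k(u).
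\]
A second application, with $q=p$ and $y=\bar u$, gives
\[
\sum_{k\ge0}p^k|H_k(u)|^2=(1-p^2)^{-1/2}\exp\{\cosh(\eta)(|\zeta|^2+p\operatorname{Re}\zeta^2)\}.
\]
Bounding a single term by this sum, we find $|b_k(\zeta)|\le Ce^{-k\eta/2}E_R(\zeta)$. Since $\int\phi(z-\zeta)\,dz=1$,
\[
|\B\nu(\zeta)-1|\le CE_R(\zeta)\sum_{k\ge2m}e^{-k\eta/2}(A+\sqrt{k+1})\le CAe^{-m\eta}E_R(\zeta).\qedhere
\]
\end{proof}

\begin{lemma}\label{l-tilt}
Suppose Assumption \ref{a2} holds. Either let $J\in\{1,2\}$ and $r_i<R_i<1$ for all $i$, or let $J=\infty$, $d=1$ and $r^2+\kappa^2<R^2<1$. Let $g=g_n$ satisfy $\|g\|_\infty\to0$. Suppose there are constants $c,C,q>0$ and numbers $a_k=a_{k,n}$, with $a_1=0$, such that
\begin{equation}\label{small}
|\B[g^k](\zeta)-a_k|\le Ck^qn^{-1/2-c}e^{C|\zeta|}E_R(\zeta)
\end{equation}
for all $\zeta\in\C^d$ and all integers $1\le k\le J$. Then there are constants $t_n=O(n^{-1/2})$ and laws $P_n$ with $\|P_n^{\otimes n}-\PP^{\otimes n}\|_{TV}\to0$ and the following property. For large $n$, the function $h_n=h_0+g\circ\Phi^{-1}-t_n$ satisfies the restriction and the fourth moment bound of $\M_J$ under $P_n$. If $J\le2$, then $P_n$ leaves the law of $(X,W)$ unchanged.
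\end{lemma}

\begin{proof}[Proof of Lemma \ref{l-tilt}]
Write $\tilde U=U-g(Z)$. It suffices to construct $P_n$ whose squared Hellinger distance from $\PP$ is $o(1/n)$.

\textbf{$(i)$} Let $J\le2$, and take $t_n=0$. Put $m_1=\E[\tilde U|W]$ and $m_2=\E[\tilde U^2|W]-\E\tilde U^2$. Both are $O(\|g\|_\infty)$ uniformly in $W$. By \eqref{fock}, \eqref{gen2}, \eqref{small} and Cauchy's estimate, $\|m_j\|^2\le Cn^{-1-2c}$ for $j\le J$. The integral in \eqref{fock} converges because $R_i>r_i$.

The variable $\varepsilon=U-\E[U|Z,W]$ is nondegenerate Gaussian and independent of $(Z,W)$. Choose bounded functions $\psi_1,\psi_2$ with $\E[\varepsilon^l\psi_j(\varepsilon)]=\mathbf 1\{l=j\}$ for $l=0,1,2$. Define
\[
\frac{dP_n}{d\PP}=1-m_1\psi_1(\varepsilon)+(2m_1^2-m_2)\psi_2(\varepsilon),
\]
omitting the last term if $J=1$. This density tends to $1$ uniformly and has conditional mean $1$ given $(Z,W)$. Since $\tilde U-\varepsilon$ is a function of $(Z,W)$, we get $\E_{P_n}[\tilde U|W]=0$. If $J=2$, we also get
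\[
\E_{P_n}[\tilde U^2|W]=\E[\tilde U^2|W]-2m_1^2+(2m_1^2-m_2)=\E\tilde U^2 .
\]
The conditional fourth moment tends uniformly to $\E U^4<M$, and $\chi^2(P_n,\PP)\le Cn^{-1-2c}$.

\textbf{$(ii)$} Let $J=\infty$, and take $t_n=\B g(0)$. Under $P_n$, let $\tilde U$ and $W$ be independent with their original marginal laws, and keep the original law of $X$ given $(\tilde U,W)$. The restriction and the moment bound then hold. The Hellinger distance between $P_n$ and $\PP$ equals that between the two laws of $(\tilde U,W)$.

Let $f(u|w)$ and $f(u)$ be the conditional and marginal densities of $\tilde U$ under $\PP$. If $\phi_*$ is the $N(0,1-r^2-\kappa^2)$ density, then
\[
f(u|w)=\int\phi(u+g(z))\,\phi_*\big(z-rw-\kappa u-\kappa g(z)\big)\,dz .
\]
Once $\|g\|_\infty\le1$, this implies $ce^{-|u|}\le f(u|w)/\phi(u)\le Ce^{|u|}$. By Parseval's identity,
\[
I_n:=\iint\frac{\{f(u|w)-f(u)\}^2}{\phi(u)}\,\phi(w)\,du\,dw=\sum_{j,k\ge1}\E[H_j(\tilde U)H_k(W)]^2 .
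\]
Expand $e^{-\lambda g}$ in powers of $g$, and put $\rho^2=|\lambda|^2+|\xi|^2$. The constants $a_k$ cancel on the left side of \eqref{gen3}. By \eqref{small}, its modulus is at most
\[
Cn^{-1/2-c}\exp\Big(C\rho+\frac{r^2+\kappa^2}{2R^2}\,\rho^2\Big).
\]
Hence \eqref{fock} gives $I_n\le Cn^{-1-2c}$. Split the Hellinger integral at $|u|=L:=3\sqrt{\log n}$. The squared distance is at most $Ce^{L}I_n+2\PP(|\tilde U|>L)$, which is $o(1/n)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t-hom}]
Part $(i)$ follows from \eqref{null} and Markov's inequality. Part $(ii)$ follows from Lemmas \ref{l-samp} and \ref{l-mom}$(ii)$, with $s=\alpha$ and $a$ close to $1/2$. We prove part $(iii)$ in three steps.

Choose $R_i\in(r_i,1)$ and $\beta'$ such that $\alpha/(4\alpha+D_R)<\beta'<\min(\beta,1/4)$. Set
\begin{equation}\label{param}
\delta=n^{-\beta'},\qquad A^2=\frac{2\log n}{4\alpha+D_R},\qquad N=n^\gamma .
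\end{equation}
If $\gamma>0$ is small enough, there is $c>0$ such that
\begin{equation}\label{balance}
\delta N^{\alpha+1/2}e^{\alpha A^2/2}\le n^{-c},\qquad\delta^2e^{-D_RA^2/4}\le n^{-1/2-c}.
\end{equation}

\textbf{Step 1.} We construct a variance profile. Fix a smooth compactly supported $\chi$ with $\int\chi^2=1$ and $\chi^2\le\frac32\phi$. Let $\nu_i$ be the measure of Lemma \ref{l-quad} for $R_i$, and let $u_i=\nu_i*\chi^2$, viewed as a function of $z_i$. Then $0\le u_i\le3/2$, and $u_i=0$ for $|z_i|\ge A+C$. Define
\[
v=1-\prod_{i=1}^d(1-u_i)=2^{1-d}\sum_{|I|\text{ odd}}\ \prod_{i\in I}u_i\prod_{i\notin I}(2-u_i),
\]
where $I$ ranges over subsets of $\{1,\dots,d\}$. The first expression and \eqref{quad} give
\begin{equation}\label{profile}
|\B v(\zeta)-1|\le n^{o(1)}e^{-D_RA^2/4}e^{C|\zeta|}E_R(\zeta).
\end{equation}
Each $u_i$ is a positive combination of translates of $\chi^2$, and $2-u_i\ge1/2$. The second expression therefore gives $v=\sum_{l=1}^Lf_l^2$, with $L=n^{o(1)}$ and smooth functions $f_l$. Their derivatives of any fixed order are bounded by $n^{o(1)}$. For every $i$, $f_l$ is constant in $z_i$ on $|z_i|\ge A+C$. Since $I$ is nonempty, $f_l$ vanishes on this set for at least one coordinate $i=i(l)$.

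\textbf{Step 2.} We turn the profile into a perturbation. Let
\[
g(z)=\delta\sqrt2\sum_{l=1}^Lf_l(z)\cos(2\pi lNz_{i(l)}).
\]
We use the following estimate. Let $p$ be $1$-periodic with mean zero and $|p|\le2$. Let $f$ and its derivatives in $z_i$ up to order $q$ be bounded by $B$. Integrating by parts $q$ times, with periodic antiderivatives of $p$, gives
\begin{equation}\label{osc}
\big|\B[f(z)p(Nz_i)](\zeta)\big|\le C_qBN^{-q}e^{|\zeta|+|\zeta|^2/2}.
\end{equation}
Both $g/\delta$ and $g^2/\delta^2-v$ are sums of $n^{o(1)}$ terms of this form, with $B=n^{o(1)}$. In a product of cosines in two different coordinates, one of the cosines is included in $f$. Take $q$ with $\gamma q\ge2$. Then \eqref{balance}--\eqref{osc} verify \eqref{small} for $J=2$, with $a_2=\delta^2$. They also give $\E g(Z)^2=\delta^2(1+o(1))$, so that $\|h_n-h_0\|\ge n^{-\beta}$ for large $n$.

\textbf{Step 3.} We check that $h_n\in\Theta$. With $x=\Phi(z)$ we have $\partial/\partial x_i=\phi(z_i)^{-1}\partial/\partial z_i$, and derivatives of $g$ in $z_i$ vanish for $|z_i|\ge A+C$. For each integer $k\ge0$, it follows that
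\[
\|g\circ\Phi^{-1}\|_{C^k}\le n^{o(1)}\delta\,(Ne^{A^2/2})^k .
\]
By interpolation this also holds at $k=\alpha$, where it tends to $0$ by \eqref{balance}. If $d=1$, then $dx=\phi(z)\,dz$ gives, for integers $k\ge1$,
\[
\|g\circ\Phi^{-1}\|_{\mathbf H^k}\le n^{o(1)}\delta N^ke^{(k-1/2)A^2/2}.
\]
This interpolates to $k=\alpha+1/2>1$, where it again tends to $0$. Lemma \ref{l-tilt} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t-ind}]
Let $(P,h)\in\M_\infty$. The matrix $P_W$ is independent of $P_h$ and annihilates constants. Its law is invariant under permutations of the sample, and its trace is at most $\ell_n$. So $\E_PP_W$ is the centering matrix multiplied by a number in $[0,\ell_n/(n-1)]$. It follows that $\E_PT_n(h)\le\ell_n^2/(n-1)+\sqrt M/n$, which proves $(i)$. Part $(ii)$ follows from Lemmas \ref{l-samp} and \ref{l-mom}$(iii)$.

For part $(iii)$, every power of $g$ must be controlled. We achieve this by varying the fraction of each period on which $g$ is nonzero, while keeping its shape fixed. Choose $R^2\in(r^2+\kappa^2,1)$ and $\beta'$ with $\alpha/(4\alpha+D_R)<\beta'<\min(\beta,1/4)$. Define $\delta$, $A$ and $N$ by \eqref{param}, so that \eqref{balance} holds. Let $\nu$ be the measure of Lemma \ref{l-quad}. Put $\bar v=\sum_jv_j$ and $w_j=v_j/\bar v$, so that $cA^{-3}\le w_j\le1$.

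Fix a nonzero smooth $\chi$ with support in $(0,1)$, $|\chi|\le1$ and $\int\chi=0$. Let $p_j$ be the $1$-periodic function that equals $\chi(t/w_j)$ on $[0,1]$. Define
\[
g(z)=\delta\sum_{j=1}^m\chi\big(A^2(z-z_j)\big)\,p_j(Nz).
\]
For large $A$ the summands have disjoint supports. The mean of $p_j^k$ over a period is $w_j\sigma_k$, where $\sigma_k=\int\chi^k$. Replacing $p_j^k$ by this mean turns $\B[g^k](\zeta)$ into
\begin{equation}\label{avg}
\frac{\delta^k\sigma_k}{\bar v}\int\chi^k(A^2t)\,\B\nu(\zeta-t)\,dt .
\end{equation}
By \eqref{osc} with $\gamma q\ge2$, the error of this replacement is at most $C\delta^kk^qn^{-1}e^{|\zeta|}E_R(\zeta)$, uniformly in $k$. For $k=1$, \eqref{avg} vanishes. For $k\ge2$, \eqref{quad} shows that it differs from a constant by at most $n^{o(1)}\delta^2e^{-D_RA^2/4}e^{C|\zeta|}E_R(\zeta)$, again uniformly in $k$. Hence \eqref{small} holds with $J=\infty$.

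The summand with $z_j=0$ in \eqref{avg} gives $\E g(Z)^2\ge c\delta^2A^{-5}$. Thus $\|h_n-h_0\|\ge n^{-\beta}$ for large $n$. Finally, $g$ is supported in $[-A,A+1]$ and $\|g^{(k)}\|_\infty\le n^{o(1)}\delta N^k$ for each fixed $k$. Step 3 of the preceding proof shows that $h_n\in\Theta$, and Lemma \ref{l-tilt} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t-log}]
The perturbations depend only on the first coordinate, which we call $z$. Fix $R\in(0,1)$ and $L\ge0$. Shifting the contour of integration by $\pm\ii t$ gives
\[
\big|\B[e^{-Lz^2\pm\ii Nz}](\zeta)\big|\le\exp\{Lt^2-Nt+(|\zeta|+t)^2/2\},\qquad t>0 .
\]
We have $(|\zeta|+t)^2\le|\zeta|^2/R^2+t^2/(1-R^2)$. Taking $t$ to be a small multiple of $N$ bounds the right side by $e^{-cN^2}E_R(\zeta)$. Let $N$ be a large multiple of $\sqrt{\log n}$, and let $\delta$ be a small multiple of $N^{-\alpha}$.

For $(i)$, take $g(z)=\delta e^{-Lz^2}\cos(Nz)$ with $L=\alpha+1$. Then $\|g\circ\Phi^{-1}\|_{C^\alpha}\le C\delta N^\alpha$, and \eqref{small} holds with $J=1$. For $(ii)$, take $g(z)=\delta\cos(Nz)$, so that $\|g\|_{C^\alpha(\R)}\le C\delta N^\alpha$. Each power $g^k$ is a constant plus a combination of the functions $e^{\ii jNz}$, $j\ne0$, whose coefficients have absolute sum at most $1$. So \eqref{small} holds with $J=\infty$. In both cases $\E g(Z)^2\ge c\delta^2$, and Lemma \ref{l-tilt} applies.
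\end{proof}

\section*{References}
\small

Bargmann, V. (1961): ``On a Hilbert space of analytic functions and an associated integral transform, Part I,'' \emph{Communications on Pure and Applied Mathematics}, 14, 187--214.

Chamberlain, G. (1986): ``Asymptotic efficiency in semi-parametric models with censoring,'' \emph{Journal of Econometrics}, 32, 189--218.

Chen, X., V. Chernozhukov, S. Lee and W. K. Newey (2014): ``Local identification of nonparametric and semiparametric models,'' \emph{Econometrica}, 82, 785--809.

Chen, X. and T. M. Christensen (2018): ``Optimal sup-norm rates and uniform inference on nonlinear functionals of nonparametric IV regression,'' \emph{Quantitative Economics}, 9, 39--84.

Chen, X. and D. Pouzo (2012): ``Estimation of nonparametric conditional moment models with possibly nonsmooth generalized residuals,'' \emph{Econometrica}, 80, 277--321.

Chen, X. and M. Reiss (2011): ``On rate optimality for ill-posed inverse problems in econometrics,'' \emph{Econometric Theory}, 27, 497--521.

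Chernozhukov, V. and H. Hong (2003): ``An MCMC approach to classical estimation,'' \emph{Journal of Econometrics}, 115, 293--346.

Chetverikov, D. and D. Wilhelm (2017): ``Nonparametric instrumental variable estimation under monotonicity,'' \emph{Econometrica}, 85, 1303--1320.

Dovonon, P. and E. Renault (2013): ``Testing for common conditionally heteroskedastic factors,'' \emph{Econometrica}, 81, 2561--2586.

Dunker, F. (2021): ``Adaptive estimation for some nonparametric instrumental variable models with full independence,'' \emph{Electronic Journal of Statistics}, 15, 6151--6190.

Dunker, F., J.-P. Florens, T. Hohage, J. Johannes and E. Mammen (2014): ``Iterative estimation of solutions to noisy nonlinear operator equations in nonparametric instrumental regression,'' \emph{Journal of Econometrics}, 178, 444--455.

Engl, H. W., K. Kunisch and A. Neubauer (1989): ``Convergence rates for Tikhonov regularisation of non-linear ill-posed problems,'' \emph{Inverse Problems}, 5, 523--540.

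Kankanala, S. (2023): ``On Gaussian process priors in nonparametric conditional moment restriction models,'' arXiv:2311.00662.

Kankanala, S. (2025): ``Generalized Bayes in conditional moment restriction models,'' arXiv:2510.01036.

Khan, S. and E. Tamer (2010): ``Irregular identification, support conditions, and inverse weight estimation,'' \emph{Econometrica}, 78, 2021--2042.

Liao, Y. and W. Jiang (2011): ``Posterior consistency of nonparametric conditional moment restricted models,'' \emph{The Annals of Statistics}, 39, 3003--3031.

Newey, W. K. and J. L. Powell (2003): ``Instrumental variable estimation of nonparametric models,'' \emph{Econometrica}, 71, 1565--1578.

Newey, W. K., J. L. Powell and F. Vella (1999): ``Nonparametric estimation of triangular simultaneous equations models,'' \emph{Econometrica}, 67, 565--603.

Putinar, M. (2020): ``Superresolution of principal semi-algebraic sets,'' arXiv:2008.05595.

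Sargan, J. D. (1983): ``Identification and lack of identification,'' \emph{Econometrica}, 51, 1605--1633.

Szeg\H{o}, G. (1975): \emph{Orthogonal Polynomials}, 4th ed., American Mathematical Society.

van der Vaart, A. W. and J. H. van Zanten (2011): ``Information rates of nonparametric Gaussian process methods,'' \emph{Journal of Machine Learning Research}, 12, 2095--2119.

van der Vaart, A. W. and J. A. Wellner (1996): \emph{Weak Convergence and Empirical Processes}, Springer.

Wu, Y. and S. Verd\'u (2010): ``The impact of constellation cardinality on Gaussian channel capacity,'' in \emph{Proceedings of the 48th Allerton Conference on Communication, Control, and Computing}.

\end{document}
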